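\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cl}{\mathcal{L}}
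\newcommand{\cn}{\mathcal{N}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\pil}{\mathrm{pil}}

\title{Rate requirements for pooled estimation in batch adaptive experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which rates of convergence are needed to attain the pooled semiparametric variance in an experiment with a fixed number of adaptively designed batches. Li and Owen (2023) attain it when the sample is split at the design stage, the propensities converge at rate $O_p(N^{-1/4})$, and the outcome regression converges at rate $o_p(N^{-1/4})$. First, we remove both rates for split experiments with a randomized pilot and a known assignment rule. The rule may depend arbitrarily on the covariates of the current batch and may assign deterministically. Then we remove the splitting. Suppose the assignment probabilities lie in $[\gamma_N,1-\gamma_N]$ and converge at rate $\delta_N$, and the regression converges at rate $r_N$. The pooled variance for the average treatment effect is attainable, uniformly over rules and nearby distributions, if and only if
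\[
\min\{\sqrt N\delta_Nr_N,\ \sqrt N\delta_N^2,\ \delta_N^2/\gamma_N\}\to0.
\]
When this minimum diverges, outcomes recorded after the first batch are of no first order use in the worst case. We also construct a single convergent unsplit rule under which the pooled variance is unattainable even though the analyst knows the rule. For the partially linear model, no rates, floor or splitting are needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an experiment is run in batches, the early outcomes can be used to choose the treatment probabilities for later subjects. The batches then have different propensity scores, and the natural benchmark for the final estimate is the semiparametric variance $V_0$ at the mixture of their limits. We call $V_0$ the \emph{pooled variance}. Designing an experiment to make $V_0$ small is worthwhile only if some estimator attains it.

The main theorem of \citet[Theorem 4.1 and Corollaries 4.1--4.2]{liowen} provides such an estimator under three conditions. The subjects are divided into folds before treatment, and each fold is run as a separate experiment. The adaptive propensities converge at rate $O_p(N^{-1/4})$. The outcome regression is estimated at rate $o_p(N^{-1/4})$. The first condition excludes any experiment whose design used all of the earlier data, and the other two call for smoothness that grows with the covariate dimension. We weaken all three, and for the average treatment effect (ATE) we find the exact rate condition that replaces them.

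Section~\ref{sec:setup} fixes the notation. In Section~\ref{sec:estimation} we show that adaptivity adds a single term to the pooled score equation, and we estimate that term instead of assuming it to be small. In a split experiment with a known rule, it can be estimated from pilot subjects in another fold. No rates are then needed, and no overlap is needed after the pilot (Theorem~\ref{thm:split}). The difficulty is that a subject's treatment probability may depend on every covariate in the batch, so there may be no propensity function to evaluate at the pilot subjects. We obtain suitable weights from a minimax argument.

Without splitting, we estimate the same term from the logged probabilities. For the ATE this succeeds whenever
\begin{equation}\label{eq:Lambda}
\Lambda_N:=\min\bigl\{\sqrt N\,\delta_Nr_N,\ \sqrt N\,\delta_N^2,\ \delta_N^2/\gamma_N\bigr\}
\end{equation}
tends to zero (Theorem~\ref{thm:ate}). Here $\delta_N$ is the rate of the design, $r_N$ is the rate of the regression, and $\gamma_N\ge0$ is a floor on the probability of each arm. The last term is infinite when $\gamma_N=0$. The rates of \citet{liowen} make the first term vanish. If either of the other two vanishes, then a consistent regression suffices.

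Section~\ref{sec:lower} contains the converses. The condition $\Lambda_N\to0$ is necessary for any estimator that must work across rules. If $\Lambda_N\to\infty$, the best such estimator does no better than discarding every outcome after the first batch (Theorem~\ref{thm:iff}). One might hope to escape this by tailoring the estimator to the rule, as we do for split experiments. Theorem~\ref{thm:known} gives a convergent unsplit rule for which that is impossible. Thus design-stage splitting changes what can be attained.

\subsection{Related work}

Pooled estimation after an adaptive second batch goes back to \citet{hahn}, who used discrete covariates. \citet{liowen} treated general covariates by extending double machine learning \citep{dml}. We use their setting, their two scores, and their coupling to a non-adaptive experiment. Efficiency lower bounds for adaptive experiments are given by \citet{armstrong} and \citet{lisimchi}. The latter authors state their bound at the average propensity, and they construct particular designs that approach the optimal value with no $N^{-1/4}$ requirement for linear functionals. Our question is when the bound can be attained for a design that is given to us.

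Weighting each subject by its own assignment probability needs no nuisance rates \citep{kato,cook}, but it loses the benefit of pooling when the batch limits differ. The closest positive result is that of \citet{zhangvdl}, who plug the realized average design into a targeted estimator. They need neither splitting nor rates, and they require positivity and convergence only for the average design. In exchange, both the design functions and the outcome regressions must lie in classes with sup-norm entropy bounds, and each design function is fixed before the covariate to which it applies is seen. We have no entropy conditions, and Theorem~\ref{thm:known} shows that theirs cannot simply be deleted if the conclusion is to hold locally uniformly. \citet{shen} obtain efficiency in adaptive linear models when a product remainder is negligible. Pooling over a fixed collection of logging policies is studied by \citet{kallus}, and with adaptive sampling among those policies by \citet{biswas}.

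Several of our tools have antecedents. The correction in Theorem~\ref{thm:ate} is related to multiple importance sampling \citep{veach} and to the covariate-dependent weights of \citet{zhan}. Lemma~\ref{lem:transfer} uses a duality between balancing weights and Rademacher averages like that of \citet{hirshberg}, applied to the eigenvalue criterion of \citet{efron}. The random rounding in Lemma~\ref{lem:working} is taken from \citet{impagliazzo}. Lower bounds from random perturbations on small cells are standard \citep{robinsritov}, and they show that product rates are unavoidable when the propensity is unknown \citep{bkw,jin}. In our lower bounds the propensities are known. The posterior sampling in the proof of Theorem~\ref{thm:iff} resembles the likelihood encoder of \citet{cuff}. The family of sets in the proof of Theorem~\ref{thm:known} was suggested by approximations of majority by random DNF formulas \citep{odonnell}.

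\section{Setup and notation}\label{sec:setup}

Subjects $i=1,\dots,N$ are divided into batches $\cb_1,\dots,\cb_T$ of sizes $N_t$, where $T\ge2$ is fixed and $N_t/N\to\kappa_t\in(0,1)$. The vectors $S_i=(X_i,Y_i(0),Y_i(1))$, with $X_i\in\real^d$, are i.i.d.\ from $P$. Treatment is $Z_i=\indic(U_i\le p_i)$, where the $U_i$ are i.i.d.\ uniform and independent of the $S_i$. We record $p_i$ and $W_i=(X_i,Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$.

Let $m_0(z,x)$ and $v_0(z,x)$ be the mean and variance of $Y(z)$ given $X=x$. Put $\tau_0=m_0(1,\cdot)-m_0(0,\cdot)$ and $W(z)=(X,z,Y(z))$. The set of measurable functions with values in $[\gamma,1-\gamma]$ is $\cf_\gamma$. For $e\in\cf_0$ we write $e(1\mid x)=e(x)$ and $e(0\mid x)=1-e(x)$. Likewise $p_i(1)=p_i$ and $p_i(0)=1-p_i$. The symbol $\e_e$ denotes expectation over a new subject treated with probability $e(X)$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. Estimated functions are held fixed in expectations over a new subject. Constants $C$ may change from line to line.

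\begin{definition}[Convergent batch adaptive experiment]\label{def:experiment}
A \textbf{rule} specifies each $p_i$, $i\in\cb_t$, as a measurable function of the observations from earlier batches and all covariates in batch $t$. The experiment is \textbf{convergent}, at a positive rate $\delta_N\to0$, if for some fixed $e_1,\dots,e_T\in\cf_0$,
\[
\frac1N\sum_{t=1}^T\sum_{i\in\cb_t}\bigl(p_i-e_t(X_i)\bigr)^2=O_p(\delta_N^2).
\]
It has \textbf{floor} $\gamma_N\ge0$ if every $p_i$ lies in $[\gamma_N,1-\gamma_N]$. It has a \textbf{pilot} if $p_i=e_1(X_i)$ for $i\in\cb_1$.
\end{definition}

Convergence of this average to zero in probability implies convergence at some rate. The mixture propensities are $e_{0,N}=\sum_t(N_t/N)e_t$ and $e_0=\sum_t\kappa_te_t$.

Fix $K\ge2$ and nonrandom folds $\ci_1,\dots,\ci_K$ with $\bigl||\cb_t\cap\ci_k|-N_t/K\bigr|\le1$. A rule is \textbf{split} if the probabilities in each fold use only the data of that fold. The experiments of \citet{liowen} are the split ones with $\delta_N=N^{-1/4}$. For other rules the folds are only a device of the analyst.

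Let $\cg_k$ be generated by $\{(S_i,U_i):i\notin\ci_k\}$ and by auxiliary randomization independent of the experiment. An estimate used in fold $k$ is \textbf{out of fold} if it is $\cg_k$-measurable. For a split rule, it may use all observations outside the fold. For any rule with a pilot, it may use the pilot observations outside the fold, and there are order $N$ of these.

\subsection{Estimands and scores}

The estimand $\theta_0$ is identified by a linear score $s(w;\theta,\nu,e)=s_a(w;\nu,e)\theta+s_b(w;\nu,e)$, whose nuisance parameter has true value $\nu_0$. We use the two examples and the regularity conditions of \citet{liowen}.

\begin{example}[ATE]\label{ex:ate}
Suppose that $\e|Y(z)|^q\le C$ for some $q>2$ and that $\e[Y(z)^2\mid X]\le C$. Let $\theta_0=\e[\tau_0(X)]$ and
\[
s=m(1,X)-m(0,X)+\frac{(2Z-1)(Y-m(Z,X))}{e(Z\mid X)}-\theta .
\]
The pooled variance is $V_0=\Var(\tau_0(X))+\sum_z\e[v_0(z,X)/e_0(z\mid X)]$.
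\end{example}

\begin{example}[Partially linear model]\label{ex:pl}
Suppose in addition that $v_0\ge c>0$ and $\tau_0=\psi^\top\theta_0$, where $\psi$ is known and bounded and $\e[e_0(1-e_0)\psi\psi^\top]$ is positive definite. Let
\[
s=w(X)(Z-e(X))\bigl(Y-m(0,X)-Z\psi(X)^\top\theta\bigr)\psi(X),
\]
with $w=\{v(0,\cdot)e+v(1,\cdot)(1-e)\}^{-1}$. The pooled variance is $V_0=(\e[w_0e_0(1-e_0)\psi\psi^\top])^{-1}$, where $w_0$ is the weight at $(v_0,e_0)$.
\end{example}

Let $\tilde W_i=W_i(\indic\{U_i\le e_t(X_i)\})$ for $i\in\cb_t$. These independent vectors form the limiting non-adaptive experiment. The oracle pooled estimator $\hat\theta^*$ solves $\sum_is(\tilde W_i;\theta,\nu_0,e_{0,N})=0$. The conclusion that we seek is
\begin{equation}\label{eq:clt}
\hat\theta=\hat\theta^*+o_p(N^{-1/2})\quad\text{and}\quad\sqrt N(\hat\theta-\theta_0)\tod\cn(0,V_0).
\end{equation}

\section{Corrected pooled estimation in batch adaptive experiments}\label{sec:estimation}

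Each fold has out-of-fold estimates $\hat\nu$ and $\hat e$ of $\nu_0$ and $e_{0,N}$. It also has out-of-fold \emph{working propensities} $\tilde e_1,\dots,\tilde e_T\in\cf_0$, with mixture $\tilde e_0=\sum_t(N_t/N)\tilde e_t$. We suppress the fold index, so that a term for subject $i$ uses the estimates for that subject's fold. Our estimators solve
\begin{equation}\label{eq:estimator}
\sum_{i=1}^Ns(W_i;\hat\theta,\hat\nu,\hat e)+\Gamma(\hat\theta)=0
\end{equation}
for a correction $\Gamma(\theta)=\Gamma_a\theta+\Gamma_b$ to be chosen.

Write $\hat s,\hat s_a$ for $s,s_a$ evaluated at $(\theta_0,\hat\nu,\hat e)$, and $s^*,s_a^*$ for their values at $(\theta_0,\nu_0,e_{0,N})$. Define
\[
u_i=\tilde e_t(X_i)-p_i\quad(i\in\cb_t),\qquad
D(x)=\e\bigl[\hat s(W(1))-\hat s(W(0))\mid X=x\bigr].
\]

\begin{assumption}[Score and estimates]\label{as:score}
For some $q>2$, each fold, each $t$ and each $z$:
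\begin{enumerate}[label=(\alph*)]
\item $\e_{e_t}s^*=0$, $\e_{e_{0,N}}s_a^*\to A_0$ with $A_0$ invertible, and $\e_{e_{0,N}}[s^*s^{*\top}]\to B_0$. The $q$th moments of $s^*(W(z))$ and $s_a^*(W(z))$ are bounded.
\item The $q$th moments of $\hat s(W(z))$ and $\hat s_a(W(z))$ are $O_p(1)$. Also $\|\tilde e_t-e_t\|_2=o_p(1)$ and $\e_{e_{0,N}}[\|\hat s-s^*\|^2+\|\hat s_a-s_a^*\|^2]=o_p(1)$.
\item $\e_{\tilde e_0}\hat s=o_p(N^{-1/2})$.
\end{enumerate}
\end{assumption}

In both examples we take $\hat e=\tilde e_0$. The expectation in (c) is then exactly zero, and the assumption involves no rates.

\begin{proposition}[Expansion of the pooled score]\label{prop:expansion}
In a convergent experiment satisfying Assumption~\ref{as:score},
\begin{equation}\label{eq:expansion}
\sum_i\hat s(W_i)=\sum_is^*(\tilde W_i)-\sum_iu_iD(X_i)+o_p(\sqrt N).
\end{equation}
Moreover, \eqref{eq:clt} holds with $V_0=A_0^{-1}B_0A_0^{-\top}$ whenever
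\begin{equation}\label{eq:correction}
\Gamma_a=o_p(N)\quad\text{and}\quad\Gamma(\theta_0)=\sum_iu_iD(X_i)+o_p(\sqrt N).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:expansion}.\end{proof}

The estimator of \citet{liowen} corresponds to $\tilde e_t=e_t$ and $\Gamma=0$. Their two rates make $\sum_iu_iD(X_i)$ negligible by the Cauchy--Schwarz inequality. For the examples we will assume only the following.

\begin{assumption}[Consistent estimates]\label{as:consistent}
The mean functions appearing in the score have uniformly bounded out-of-fold estimates with $\|\hat m(z,\cdot)-m_0(z,\cdot)\|_2=O_p(r_N)$ for some $r_N\to0$. Also $\|\tilde e_t-e_t\|_2=o_p(1)$ and $\hat e=\tilde e_0$.
\end{assumption}

The function $m_0$ is bounded, so $\hat m$ can be truncated without increasing its error. Lemma~\ref{lem:working} constructs the working propensities from the logged probabilities. For a split rule, any one other fold supplies them. For an unsplit rule, the construction uses a known rate $\delta_N\to0$, which may be arbitrarily slow.

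\subsection{Split experiments}

A pilot subject gives an unbiased reading of $D$ at its own covariate. We therefore estimate the contribution of fold $k$ to $\sum_iu_iD(X_i)$ by a weighted sum over pilot subjects outside that fold. A \emph{donor set} for fold $k$ is a nonrandom $\cj_k\subseteq\cb_1\setminus\ci_k$, with $\liminf|\cj_k|/N>0$, such that the estimates for fold $k$ do not depend on $\{(S_i,U_i):i\in\cj_k\}$. When $K\ge3$ we can take the pilot subjects of fold $k+1$ as donors and compute the estimates from fold $k+2$, counting modulo $K$. When $K=2$ we can halve the other fold's pilot and use Lemma~\ref{lem:working}(ii).

\begin{theorem}[CLT without rates in a split experiment]\label{thm:split}
Consider a convergent experiment with a split rule and a pilot $e_1\in\cf_\eta$, where $\eta>0$. Suppose that Assumption~\ref{as:score} holds, that $\|D\|_2=o_p(1)$ in each fold, and that each fold has a donor set. Then there is a correction $\Gamma$, computed from the data, the rule and auxiliary randomization, for which \eqref{eq:clt} holds.
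\end{theorem}
\begin{proof}See Appendix~\ref{pf:split}.\end{proof}

\begin{corollary}[ATE in a split experiment]\label{cor:split}
In Example~\ref{ex:ate}, consider a convergent experiment with a known split rule, a pilot $e_1\in\cf_\eta$ with $\eta>0$, and donor sets. If Assumption~\ref{as:consistent} holds with $\tilde e_1=e_1$, then the estimator of Theorem~\ref{thm:split} satisfies \eqref{eq:clt}, however slowly $\delta_N$ and $r_N$ decrease.
\end{corollary}
\begin{proof}Combine Theorem~\ref{thm:split} with Lemma~\ref{lem:scores}.\end{proof}

Nearest neighbor regression on the pilot is consistent without any smoothness \citep{stone}, so the corollary places no smoothness condition on $m_0$. The later probabilities and their limits may equal $0$ or $1$. Algorithm~1 of \citet{liowen} produces a split rule with a pilot, and the corollary applies whenever its output converges.

\begin{remark}\label{rem:compute}
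If the rule applies a function $\hat e_t$ computed from earlier batches, then the donor weights can be taken to be the values of $\tilde e_t-\hat e_t$ at the donors' covariates. For a general rule they solve a convex program of exponential size, and we claim only that the estimator exists.
\end{remark}

\subsection{Experiments without splitting}

The next two estimators are explicit and do not use the rule. For the ATE, take
\begin{equation}\label{eq:gamma_ate}
\Gamma=\sum_iu_i\,\frac{Y_i-\hat m(Z_i,X_i)}{\tilde e_0(Z_i\mid X_i)\max\{p_i(Z_i),\beta_N\}}.
\end{equation}

\begin{theorem}[ATE without splitting]\label{thm:ate}
In Example~\ref{ex:ate}, consider any experiment that converges at rate $\delta_N$ and has floor $\gamma_N\ge0$. Suppose that Assumption~\ref{as:consistent} holds with all $e_t,\tilde e_t\in\cf_\eta$, where $\eta>0$. Set $\beta_N=\min(\gamma_N,\eta/2)$ if the last term attains the minimum in \eqref{eq:Lambda}, and $\beta_N=\eta/2$ otherwise. If $\Lambda_N\to0$, then the correction \eqref{eq:gamma_ate} yields \eqref{eq:clt}. The same holds when $P$ varies with $N$, provided that the constants are fixed and the pooled variances converge to $V_0$.
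\end{theorem}
\begin{proof}See Appendix~\ref{pf:ate}.\end{proof}

In the partially linear model, a subject is informative about $D$ in either arm. We therefore need not divide by an assignment probability. With $\hat w$ the weight at $(\hat v,\tilde e_0)$, take
\begin{equation}\label{eq:gamma_pl}
\Gamma(\theta)=\sum_iu_i\hat w(X_i)\bigl(Y_i-\hat m(0,X_i)-Z_i\psi(X_i)^\top\theta\bigr)\psi(X_i).
\end{equation}

\begin{theorem}[Partially linear model without splitting]\label{thm:pl}
In Example~\ref{ex:pl}, consider any convergent experiment. Suppose that Assumption~\ref{as:consistent} holds and that the out-of-fold variance estimates satisfy $\hat v\ge c$ and $\|\hat v(z,\cdot)-v_0(z,\cdot)\|_2=o_p(1)$. Then the correction \eqref{eq:gamma_pl} yields \eqref{eq:clt}.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:pl}.\end{proof}

Together with Lemma~\ref{lem:working}, these two theorems cover every experiment in Corollaries 4.1 and 4.2 of \citet{liowen}.

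\section{Necessity of the rate conditions}\label{sec:lower}

We now restrict attention to the ATE. Fix a law $P$ under which $X$ is atomless, $|Y(z)|\le1$, the potential outcomes are independent given $X$, and $\sum_z\e[v_0(z,X)]>0$. Fix $e_1,\dots,e_T\in\cf_\eta$ with $\eta>0$. Fix also positive sequences $\delta_N\to0$ and $r_N\to0$ with $\sqrt Nr_N\to\infty$, and a sequence $\gamma_N\in[0,\eta]$.

The data come from an unknown member of
\[
\cq_N=\bigl\{Q:\ |\mathrm dQ/\mathrm dP-1|\le1/2,\ \ \|\mathrm dQ/\mathrm dP-1\|_2\le r_N\bigr\}.
\]
We write $\theta(Q)$ for its ATE. The mean function of $P$ plays the part of a regression estimate with error $O(r_N)$. Let $\rules_N$ contain the rules with pilot $e_1$ that set $p_i=\hat e_t(X_i)$ in batch $t\ge2$, where $\hat e_t\in\cf_{\gamma_N}$ is computed from earlier batches and always satisfies $\|\hat e_t-e_t\|_2\le\delta_N$.

\begin{definition}[Attainable variance]\label{def:attainable}
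A number $V$ is \textbf{attainable} if some estimator satisfies $\sqrt N(\hat\theta-\theta(Q_N))\tod\cn(0,V)$ along every sequence of laws $Q_N\in\cq_N$ and rules in $\rules_N$. The estimator may use the data, the entire functions $\hat e_t$, auxiliary randomization, and all of the objects fixed above.
\end{definition}

Using every covariate but only the pilot outcomes gives the variance
\[
V_\pil=\Var(\tau_0(X))+\sum_z\e\Bigl[\frac{v_0(z,X)}{\kappa_1e_1(z\mid X)}\Bigr]>V_0 .
\]

\begin{theorem}[Exact rate condition]\label{thm:iff}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The pooled variance $V_0$ is attainable if and only if $\Lambda_N\to0$.
\item If $\Lambda_N\to\infty$, then the smallest attainable variance is $V_\pil$.
\item Both statements remain true if $\rules_N$ is reduced to its non-adaptive rules and the estimator sees the logged values $p_i$ in place of the functions $\hat e_t$.
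\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:iff}.\end{proof}

For example, take $\gamma_N=0$. The pair $\delta_N=r_N=N^{-1/4}$ is insufficient. If $\delta_N=o(N^{-1/4})$, then any $r_N\to0$ is sufficient.

Non-adaptive rules are split, so part (c) shows that Theorem~\ref{thm:split} has no uniform counterpart based on the logged probabilities alone. The next result shows that its other requirement, splitting, cannot be dropped either.

\begin{theorem}[Failure under a single known rule]\label{thm:known}
Under $P$, let $X$ be uniform on $[0,1]$ and let $Y(0),Y(1)$ be independent uniform signs, independent of $X$. Let every $e_t$ equal $1/2$, so that $V_0=4$. Suppose that
\[
\gamma_N=o(\delta_N^2),\qquad N\delta_N^5\to\infty,\qquad Nr_N^2\delta_N^3\to\infty .
\]
Then one can choose a single rule in $\rules_N$ for each $N$ with the following property. If an estimator, which may depend on that rule, satisfies $\sqrt N(\hat\theta-\theta(Q_N))\tod\cn(0,V)$ for all sequences $Q_N\in\cq_N$, then
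\[
V\ge2+2/\kappa_1>V_0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:known}.\end{proof}

The rule withholds treatment, down to the floor, on a set of probability at most $\delta_N^2$ selected from the pilot. Elsewhere it tosses a fair coin. Yet the bound is the variance obtained by discarding every treated outcome after the pilot. If $r_N\ge N^{-1/5}$ and $N\delta_N^5\to\infty$, then a floor much larger than $\delta_N^2$ gives efficiency for every rule in $\rules_N$. A floor much smaller than $\delta_N^2$ can fail even for a known rule.

\section{Discussion}

An investigator can secure the pooled variance for the ATE without any nuisance rate in two ways. One is to split the design and retain the rule. The other, when the limiting propensities have overlap, is to keep the assignment probabilities well above the mean squared error of the design. For the partially linear model neither precaution is needed.

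Some questions remain. Theorem~\ref{thm:iff} is exact when the estimator must work across rules. For a single known unsplit rule, our sufficient and necessary conditions do not meet when $N^{-1/4}\lesssim\delta_N\lesssim N^{-1/5}$, or when $Nr_N^2$ lies between $\delta_N^{-2}$ and $\delta_N^{-3}$. Our lower bounds concern convergence that is uniform over shrinking neighborhoods, and we do not claim impossibility at one fixed law. We have not treated the covariate shifts considered in Appendix~A of \citet{liowen}. It would also be useful to compute the weights of Theorem~\ref{thm:split} in polynomial time for general rules.

\appendix

\section{Technical lemmas}

\subsection{Transferring weights between samples}

We use two standard results. The minimax theorem of \citet{sion} gives $\min_x\sup_yF=\sup_y\min_xF$ when $F$ is continuous, convex in $x$ on a compact convex set, and concave in $y$ on a convex set. The contraction inequality \citep{ledoux,meir} states that for independent uniform signs $\sigma_i$, real functions $\Psi,h_i$ on a set, and a $1$-Lipschitz $\varphi$,
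\begin{equation}\label{eq:contraction}
\e\sup_f\Bigl\{\Psi(f)+\sum_i\sigma_i\varphi(h_i(f))\Bigr\}\le\e\sup_f\Bigl\{\Psi(f)+\sum_i\sigma_ih_i(f)\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be uniform on $\{\pm1\}^n$. For every $u:\{\pm1\}^n\to[0,1]^n$ there is $\omega:\{\pm1\}^n\to[0,1]^n$ such that $\e\sum_i\omega_i(\sigma)=\e\sum_iu_i(\sigma)$ and, for every real array $(g_{i,\pm1})$,
\[
\e\Bigl(\sum_i\bigl\{u_i(\sigma)g_{i,\sigma_i}-\omega_i(\sigma)g_{i,-\sigma_i}\bigr\}\Bigr)^2\le2\sum_i\bigl(g_{i,1}^2+g_{i,-1}^2\bigr).
\]
The map $\omega$ can be chosen as a Borel function of $u$.
\end{lemma}

\begin{proof}
Let $y(\sigma)\in\real^{2n}$ have entry $u_i(\sigma)$ at $(i,\sigma_i)$ and entry $-\omega_i(\sigma)$ at $(i,-\sigma_i)$. For $b\in\real$ and positive semidefinite $\Sigma$ of trace one, put
\[
F(\omega;\Sigma,b)=\e\Bigl[y^\top\Sigma y+b\sum_i(\omega_i-u_i)\Bigr].
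\]
The two required properties hold exactly when $\sup_{\Sigma,b}F\le2$. By the minimax theorem, it suffices to show that $\min_\omega F\le2$ for each $(\Sigma,b)$.

Write $\Sigma$ as the Gram matrix of vectors $\phi_{i,\pm1}\in\real^{2n}$, whose squared norms sum to one. Since $\|x\|^2=\sup_f\{f^\top x-\|f\|^2/4\}$, the integrand in $F$ equals
\[
\sup_f\Bigl\{\sum_iu_i(f^\top\phi_{i,\sigma_i}-b)-\sum_i\omega_i(f^\top\phi_{i,-\sigma_i}-b)-\|f\|^2/4\Bigr\}.
\]
We may minimize over $\omega(\sigma)\in[0,1]^n$ separately for each $\sigma$. Put $\varphi(x)=(x-b)_+$. A second use of the minimax theorem, with the bound $u_i(x-b)\le\varphi(x)$, shows that this minimum is at most
\begin{multline*}
\sup_f\Bigl\{\sum_i\bigl[\varphi(f^\top\phi_{i,\sigma_i})-\varphi(f^\top\phi_{i,-\sigma_i})\bigr]-\|f\|^2/4\Bigr\}\\
\le\sum_{a=\pm1}\sup_f\Bigl\{\sum_ia\sigma_i\varphi(f^\top\phi_{i,a})-\|f\|^2/8\Bigr\}.
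\end{multline*}
By \eqref{eq:contraction}, the right side has expectation at most
\[
\sum_{a=\pm1}2\,\e\Bigl\|\sum_i\sigma_i\phi_{i,a}\Bigr\|^2=2\sum_{i,a}\|\phi_{i,a}\|^2=2 .
\]
Finally, the pairs $(u,\omega)$ with the required properties form a compact set. The lexicographically least $\omega$ is therefore a Borel function of $u$.
\end{proof}

\subsection{Working propensities and the two scores}

\begin{lemma}\label{lem:working}
Consider a convergent experiment with $P$ fixed, and fix $t$.
\begin{enumerate}[label=(\roman*)]
\item An estimate with $\|\tilde e_t-e_t\|_2=o_p(1)$ can be computed from the pairs $(X_i,p_i)$ of any one fold, without knowledge of $\delta_N$.
\item If $\delta_N$ is known, the estimate can be made to agree, with probability tending to one, with a function whose only randomness is auxiliary.
\end{enumerate}
If $e_t\in\cf_\eta$, the estimates can be truncated to lie in $\cf_\eta$.
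\end{lemma}

The function in (ii) is out of fold for every rule. Agreement with probability tending to one is enough to transfer \eqref{eq:clt} to the computable estimator.

\begin{proof}
Take nested partitions of $\real^d$, the $J$th having at most $J$ cells, which together generate the Borel sets. For a cell $c$, let $a_c=\e[e_t(X)\indic(X\in c)]$ and $b_c=P(X\in c)$. By martingale convergence, the function equal to $a_c/b_c$ on each cell converges to $e_t$ in $L^1$ as $J\to\infty$. Let $\hat a_c$ and $\hat b_c$ be the averages of $p_i\indic(X_i\in c)$ and $\indic(X_i\in c)$ over batch $t$ of the chosen fold. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hist}
\sum_c\bigl(|\hat a_c-a_c|+|\hat b_c-b_c|\bigr)=O_p\bigl(\delta_N+\sqrt{J/N}\bigr).
\end{equation}
For real $a',b'$, let $e'$ be $a'/b'$ truncated to $[0,1]$, with $e'=0$ if $b'\le0$. Treating $b'<b_c/2$ and $b'\ge b_c/2$ separately shows that, when $b_c>0$,
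\begin{equation}\label{eq:ratio}
b_c|e'-a_c/b_c|\le2\bigl(|a'-a_c|+|b'-b_c|\bigr).
\end{equation}
For (i), use $(a',b')=(\hat a_c,\hat b_c)$ with $J\to\infty$ and $J=o(N)$. Convergence in $L^1$ implies convergence in $L^2$, since the functions are bounded.

For (ii), choose $J\to\infty$ and $\zeta$ such that $\delta_N+\sqrt{J/N}=o(\zeta)$ and $J\zeta\to0$. Round each $\hat a_c,\hat b_c$ down to the grid $\zeta(\mathbb Z+U)$, where $U$ is an auxiliary uniform variable. Two numbers are rounded differently with probability at most their distance divided by $\zeta$. By \eqref{eq:hist}, all rounded values agree with the roundings of $a_c,b_c$ with probability tending to one. The latter roundings depend only on $U$, and by \eqref{eq:ratio} they add at most $4J\zeta$ to the $L^1$ error.
\end{proof}

\begin{lemma}\label{lem:scores}
Suppose that Assumption~\ref{as:consistent} holds. In Example~\ref{ex:ate}, suppose that $e_{0,N}$ and $\tilde e_0$ are bounded away from $0$ and $1$. In Example~\ref{ex:pl}, suppose that $\hat v$ is as in Theorem~\ref{thm:pl}. Then Assumption~\ref{as:score} holds with the stated $V_0$. In the two cases, respectively,
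\[
D=\sum_z\frac{m_0(z,\cdot)-\hat m(z,\cdot)}{\tilde e_0(z\mid\cdot)}
\qquad\text{and}\qquad
D=\hat w\,\{m_0(0,\cdot)-\hat m(0,\cdot)\}\,\psi .
\]
In particular, $\|D\|_2=o_p(1)$.
\end{lemma}

\begin{proof}
Conditioning on $(X,Z)$ gives the formulas for $D$ and the identities $\e_{e_t}s^*=0$ and $\e_{\tilde e_0}\hat s=0$. All four score functions are bounded by $C(1+|Y|)$, which gives the moment conditions. Both $\|\hat s-s^*\|$ and $\|\hat s_a-s_a^*\|$ are at most $C(1+|Y|)$ times the sum of the absolute errors at $X$ of $\tilde e_0$ and of the nuisance estimates. Since $\e[Y(z)^2\mid X]\le C$, condition (b) follows. For the ATE, $A_0=-1$ and $B_0=V_0$. For the partially linear model, $-A_0=B_0=\e[w_0e_0(1-e_0)\psi\psi^\top]$.
\end{proof}

\section{Proofs}

We use the conditional Markov inequality throughout. If a nonnegative variable has conditional mean $o_p(a_N)$ or $O_p(a_N)$, then the variable itself is of that order.

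For a batch $t$ and fold $k$, let $\ca$ be generated by $\cg_k$, the pairs $(S_i,U_i)$ in earlier batches, and the covariates in batch $t$. Given $\ca$, the estimates for fold $k$ and the probabilities $p_i$, $i\in\cb_t$, are fixed. The subjects of $\cb_t\cap\ci_k$ are conditionally independent. Each has potential outcomes with law $P(\cdot\mid X_i)$ and an independent uniform $U_i$. None of this requires a split rule.

Given $\cg_k$, the covariates in fold $k$ are i.i.d. Hence convergence of the experiment and consistency of the $\tilde e_t$ imply
\begin{equation}\label{eq:usmall}
\sum_iu_i^2=o_p(N).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:expansion}: expansion of the pooled score}\label{pf:expansion}

Fix $t$ and $k$. Put $I=\cb_t\cap\ci_k$, $\Delta_i=\hat s(W_i)-s^*(\tilde W_i)$, and
\[
h(x)=\e\bigl[\|\hat s(W(1))-\hat s(W(0))\|^2\mid X=x\bigr].
\]
Given $\ca$, the treatments in $W_i$ and $\tilde W_i$ differ with probability $|p_i-e_t(X_i)|$. Therefore
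\[
\e[\|\Delta_i\|^2\mid\ca]\le2|p_i-e_t(X_i)|h(X_i)+2\e_{e_t}[\|\hat s-s^*\|^2\mid X=X_i].
\]
We have $\sum_Ih(X_i)^{q/2}=O_p(N)$ and $\sum_I|p_i-e_t(X_i)|=o_p(N)$. By H\"older's inequality, the first terms sum to $o_p(N)$. So do the second terms, because $\e_{e_t}\le(N/N_t)\e_{e_{0,N}}$ on nonnegative functions. Thus
\begin{equation}\label{eq:secondmoment}
\sum_I\e[\|\Delta_i\|^2\mid\ca]=o_p(N).
\end{equation}
Conditional independence gives $\sum_I\Delta_i=\sum_I\e[\Delta_i\mid\ca]+o_p(\sqrt N)$.

Next, $\e[\Delta_i\mid\ca]=b_t(X_i)-u_iD(X_i)$, where
\[
b_t(X)=\e_{\tilde e_t}[\hat s\mid X]-\e_{e_t}[s^*\mid X]
=(\tilde e_t-e_t)(X)D(X)+\e_{e_t}[\hat s-s^*\mid X].
\]
The function $b_t$ is $\cg_k$-measurable, and H\"older's inequality gives $\|b_t\|_2=o_p(1)$. Hence $\sum_Ib_t(X_i)=(N_t/K)\e[b_t(X)]+o_p(\sqrt N)$. Because $\e_e$ is affine in $e$,
\[
\sum_tN_t\e[b_t(X)]=N\e_{\tilde e_0}\hat s=o_p(\sqrt N).
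\]
Summing over $t$ and $k$ proves \eqref{eq:expansion}.

The argument for \eqref{eq:secondmoment} applies equally to $s_a$. Thus $N^{-1}\sum_i\hat s_a(W_i)$ and $N^{-1}\sum_is_a^*(\tilde W_i)$ both tend to $A_0$ in probability. Lyapunov's theorem gives $N^{-1/2}\sum_is^*(\tilde W_i)\tod\cn(0,B_0)$. Under \eqref{eq:correction}, linearity of the score shows that both $\hat\theta-\theta_0$ and $\hat\theta^*-\theta_0$ equal
\[
-A_0^{-1}N^{-1}\sum_is^*(\tilde W_i)+o_p(N^{-1/2}).
\]
This proves \eqref{eq:clt}. No step required $P$ to be the same for all $N$. \qed

\subsection{Proof of Theorem~\ref{thm:split}: CLT in a split experiment}\label{pf:split}

Divide each $\cb_t\cap\ci_k$ into a bounded number of blocks of size at most $|\cj_k|$, and write $u_i=u_i^+-u_i^-$. It suffices to build a correction for $\sum_Iu_i^+D(X_i)$ for one block $I$. The negative parts are treated in the same way, and the resulting corrections are added with the appropriate signs. Different blocks may share donors.

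Match each $i\in I$ to a distinct donor $i'\in\cj_k$ in a nonrandom way. Using the estimates for fold $k$, put
\[
d_i(\theta)=\frac{2Z_{i'}-1}{e_1(Z_{i'}\mid X_{i'})}\,s(W_{i'};\theta,\hat\nu,\hat e).
\]
Let $\ch$ be generated by those estimates, the observations of fold $k$ before batch $t$, and the covariates of $(\cb_t\cap\ci_k)\setminus I$. Because the rule is split, $\ch$ is independent of $\{(X_i,W_{i'}):i\in I\}$.

Draw new independent uniform signs $\sigma_i$, and set $x_{i,\sigma_i}=X_i$ and $x_{i,-\sigma_i}=X_{i'}$. Given $\ch$, these covariates are i.i.d. Hence $\sigma$ is uniform given $\ch$ and the array $x$. For each sign vector $\sigma'$, run the rule with $x_{i,\sigma_i'}$ in place of $X_i$ for $i\in I$, and record the resulting values of $u_i^+$. This defines a map $\{\pm1\}^I\to[0,1]^I$ that is determined by $(\ch,x)$ and takes the realized value at $\sigma$. Apply Lemma~\ref{lem:transfer} to this map, write $\omega_i=\omega_i(\sigma)$, and define the block's correction as $\sum_I\omega_id_i(\theta)$.

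At $\theta_0$, its error is
\[
\sum_I\bigl\{\omega_iD(X_{i'})-u_i^+D(X_i)\bigr\}+\sum_I\omega_i\bigl\{d_i(\theta_0)-D(X_{i'})\bigr\}.
\]
Apply the lemma to each coordinate of $g_{i,\pm1}=D(x_{i,\pm1})$. Given $(\ch,x)$, the first sum has second moment at most
\[
2\sum_I\bigl(\|D(X_i)\|^2+\|D(X_{i'})\|^2\bigr)=o_p(N).
\]

The lemma also gives $\e\sum_I\omega_i=\e\sum_Iu_i^+$. This is $o(N)$ by \eqref{eq:usmall} and bounded convergence. Given $(\ch,x,\sigma)$, the terms of the second sum are independent and centered. Their total second moment is at most $\eta^{-2}\sum_I\omega_ih(X_{i'})$, where now $h(X)=\sum_z\e[\|\hat s(W(z))\|^2\mid X]$. Since $\sum_Ih(X_{i'})^{q/2}=O_p(N)$, H\"older's inequality makes this $o_p(N)$. Both sums are therefore $o_p(\sqrt N)$.

The coefficient of $\theta$ in the correction has norm at most $\eta^{-1}\sum_I\omega_i\|\hat s_a(W_{i'})\|$, which is $o_p(N)$ by Cauchy--Schwarz. Thus \eqref{eq:correction} holds and Proposition~\ref{prop:expansion} applies.

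In the situation of Remark~\ref{rem:compute}, we have $u_i^+=f(x_{i,\sigma_i})$ for $f=(\tilde e_t-\hat e_t)_+$. The choice $\omega_i=f(x_{i,-\sigma_i})$ turns the sum in Lemma~\ref{lem:transfer} into $\sum_i\sigma_i\{f(x_{i,1})g_{i,1}-f(x_{i,-1})g_{i,-1}\}$, and so it satisfies both conclusions of that lemma. \qed

\subsection{Proof of Theorem~\ref{thm:ate}: ATE without splitting}\label{pf:ate}

By Lemma~\ref{lem:scores} and Proposition~\ref{prop:expansion}, we need only check \eqref{eq:correction}. Here $\Gamma_a=0$. Write \eqref{eq:gamma_ate} as $\sum_iu_id_i$, and let $F=\{i:\min_zp_i(z)<\eta/2\}$. Each $i\in F\cap\cb_t$ has $|p_i-e_t(X_i)|\ge\eta/2$, so $|F|=O_p(N\delta_N^2)$. The choice of $\beta_N$ gives $\delta_N^2/\beta_N\le\Lambda_N+2\delta_N^2/\eta\to0$.

Work within one batch and fold. We have $\e[d_i^2\mid\ca]\le C/\max\{\min_zp_i(z),\beta_N\}$. By \eqref{eq:usmall},
\[
\sum_iu_i^2\e[d_i^2\mid\ca]\le C\sum_iu_i^2+C|F|/\beta_N=o_p(N).
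\]
Hence $\sum_iu_id_i=\sum_iu_i\e[d_i\mid\ca]+o_p(\sqrt N)$. Also,
\[
\e[d_i\mid\ca]=\sum_z\frac{m_0(z,X_i)-\hat m(z,X_i)}{\tilde e_0(z\mid X_i)}\min\Bigl\{1,\frac{p_i(z)}{\beta_N}\Bigr\}.
\]
If the last term attains the minimum in \eqref{eq:Lambda}, then $\beta_N\le\gamma_N$ and this equals $D(X_i)$ for every $i$. Otherwise it equals $D(X_i)$ for $i\notin F$, and the total discrepancy is at most
\[
C\sum_{i\in F}\sum_z|\hat m(z,X_i)-m_0(z,X_i)|.
\]
This is $O_p(N\delta_N^2)$ by boundedness, and it is $O_p(N\delta_Nr_N)$ by Cauchy--Schwarz. It is therefore $O_p(\sqrt N\Lambda_N)=o_p(\sqrt N)$. All of these bounds remain valid when $P$ varies as stated. \qed

\subsection{Proof of Theorem~\ref{thm:pl}: partially linear model}\label{pf:pl}

Write \eqref{eq:gamma_pl} as $\sum_iu_id_i(\theta)$. In either arm, $Y_i-\hat m(0,X_i)-Z_i\psi(X_i)^\top\theta_0$ has conditional mean $m_0(0,X_i)-\hat m(0,X_i)$ and bounded conditional second moment. Thus $\e[d_i(\theta_0)\mid\ca]=D(X_i)$ for every value of $p_i$. Within a batch and fold, the conditional variance of $\sum_iu_id_i(\theta_0)$ has norm at most $C\sum_iu_i^2=o_p(N)$. Finally, $\|\Gamma_a\|\le C\sum_i|u_i|=o_p(N)$. So \eqref{eq:correction} holds, and we apply Lemma~\ref{lem:scores} and Proposition~\ref{prop:expansion}. \qed

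\subsection{Proof of Theorem~\ref{thm:iff}: exact rate condition}\label{pf:iff}

In this proof $m_0,\tau_0,\theta_0$ and $v_z=v_0(z,\cdot)$ refer to $P$.

\paragraph{Upper bounds.}
Let $Q\in\cq_N$ have density $\ell$ with respect to $P$. Its mean function differs from $m_0(z,X)$ by
\[
\e[(Y(z)-m_0(z,X))(\ell-1)\mid X]\big/\e[\ell\mid X],
\]
which is $O(r_N)$ in $L^2(Q)$. Its pooled variance tends to $V_0$. Under $Q$, every rule in $\rules_N$ converges at rate $\delta_N$. If $\Lambda_N\to0$, then Theorem~\ref{thm:ate} with $\hat m=m_0$ and $\tilde e_t=e_t$ shows that $V_0$ is attainable.

The estimator
\[
\frac1N\sum_i\tau_0(X_i)+\frac1{N_1}\sum_{i\in\cb_1}\frac{(2Z_i-1)(Y_i-m_0(Z_i,X_i))}{e_1(Z_i\mid X_i)}
\]
is unbiased under every $Q$ and rule. It is a sum of independent terms of size $O(1/N)$, and $N$ times its variance tends to $V_\pil$. So $V_\pil$ is always attainable. Both estimators use only the pairs $(W_i,p_i)$.

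\paragraph{The inequality to be proved.}
Suppose that $V$ is attainable and that $\Lambda_N\to\Lambda\in(0,\infty]$ along a subsequence, to which we restrict. Then $\gamma_N\le\delta_N^2/\Lambda_N\to0$. Fix bounded functions $f,h_z,g_z$ of $x$ with $\e f=0$ and $\sup|g_z|<\Lambda/32$. Define
\begin{align*}
\Delta&=\e[f\tau_0]+\sum_z(2z-1)\e[(h_z+g_z)v_z],\\
I_1&=\e f^2+\sum_z\e[e_1(z\mid X)(h_z+g_z)^2v_z],\\
I_t&=\e f^2+\sum_z\e\bigl[\{e_t(z\mid X)h_z^2+4g_z^2/\Lambda\}v_z\bigr],\qquad t\ge2,
\end{align*}
and $I=\sum_t\kappa_tI_t$. We will show that
\begin{equation}\label{eq:key}
V\ge2\Delta-I .
\end{equation}

This implies the lower bounds. Take $f=\tau_0-\theta_0$. If $\Lambda=\infty$, let $h_z=0$ and $g_z=(2z-1)/\{\kappa_1e_1(z\mid\cdot)\}$. Then $\Delta=I=V_\pil$. If $\Lambda<\infty$, let $g_z=c(2z-1)/e_0(z\mid\cdot)$ and $h_z=(1-c)(2z-1)/e_0(z\mid\cdot)$ for a small $c>0$. Then $\Delta=V_0$ and
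\[
I=V_0-2c\sum_z\e\Bigl[v_z\,\frac{e_0(z\mid X)-\kappa_1e_1(z\mid X)}{e_0(z\mid X)^2}\Bigr]+O(c^2)<V_0 ,
\]
so that $V>V_0$.

\paragraph{Random labels.}
Put $\rho=\delta_N^2/4$. The definition of $\Lambda_N$ gives
\begin{equation}\label{eq:three}
\frac1{\rho\sqrt N}\le\frac4{\Lambda_N},\qquad
\frac1{\sqrt{\rho N}}\le\frac{2r_N}{\Lambda_N},\qquad
\frac{\gamma_N}\rho\le\frac4{\Lambda_N}.
\end{equation}
Partition the covariate space into $M$ cells of equal probability. Label the cells independently by $0$, $1$ or $*$, with probabilities $\rho$, $\rho$ and $1-2\rho$. Let $\lambda(x)$ be the label at $x$. Put $\phi_z^\lambda=h_z+\rho^{-1}g_z\indic(\lambda=z)$ and $\varepsilon_z=Y(z)-m_0(z,X)$, and define
\[
\frac{\mathrm dQ_\lambda}{\mathrm dP}=\Bigl(1+\frac f{\sqrt N}\Bigr)\prod_z\Bigl(1+\frac{\phi_z^\lambda\varepsilon_z}{\sqrt N}\Bigr).
\]
This integrates to one because the potential outcomes are conditionally independent. For $t\ge2$, let $e_t^\lambda$ give arm $z$ probability $\gamma_N$ on $\{\lambda=z\}$, and let it equal $e_t$ on $\{\lambda=*\}$.

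The likelihood ratio of one observation is $\ell_\lambda=(1+f/\sqrt N)(1+\phi_Z^\lambda\varepsilon_Z/\sqrt N)$. For any propensity $e$,
\[
\e_e[\ell_\lambda\ell_{\lambda'}]=\e\Bigl[\Bigl(1+\frac f{\sqrt N}\Bigr)^2\Bigl\{1+\frac1N\sum_ze(z\mid X)\phi_z^\lambda\phi_z^{\lambda'}v_z\Bigr\}\Bigr].
\]
Averaged over labels, $\phi_z^\lambda$ equals $h_z+g_z$, and $e_t^\lambda(z\mid x)(\phi_z^\lambda)^2$ equals
\[
(1-2\rho)e_t(z\mid x)h_z^2+\rho h_z^2+2\gamma_Nh_zg_z+(\gamma_N/\rho)g_z^2 .
\]
For independent labelings $\lambda,\lambda'$, we therefore have the following means.
\begin{center}
\begin{tabular}{ll}
Quantity & Mean over labels\\\hline
$P(\lambda(X)\ne*)$ & $2\rho$\\
$\theta(Q_\lambda)$ & $\theta_0+\Delta/\sqrt N+O(1/N)$\\
$\e_{e_t^\lambda}[\ell_\lambda^2]$, $t\ge2$ & at most $1+(I_t+o(1))/N$\\
$\e_{e_1}[\ell_\lambda\ell_{\lambda'}]$ & $1+(I_1+o(1))/N$
\end{tabular}
\end{center}
For fixed $N$, each quantity is a sum over cells of independent terms of size $O(1/M)$, and its mean does not depend on $M$. It therefore converges in probability to that mean as $M\to\infty$.

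Call $\lambda$ \emph{good} if the quantities in the first three rows are within $\min(\rho,N^{-2})$ of their means. Let $\pi$ be the law of $\lambda$ conditioned to be good. By bounded convergence, we can take $M=M_N$ so large that
\begin{equation}\label{eq:pilotmoment}
\e_{\pi\times\pi}\bigl(\e_{e_1}[\ell_\lambda\ell_{\lambda'}]\bigr)^{N_1}\le\exp(\kappa_1I_1+o(1)).
\end{equation}

For good $\lambda$, the labeled region has probability at most $3\rho$. Hence $\|e_t^\lambda-e_t\|_2\le\delta_N$, and clearly $e_t^\lambda\in\cf_{\gamma_N}$. At each $x$, at most one arm has a term involving $g_z$. By \eqref{eq:three} and $|\varepsilon_z|\le2$, for large $N$ that term is at most $1/4$ in absolute value and at most $r_N/4$ in $L^2(P)$. The remainder of $\mathrm dQ_\lambda/\mathrm dP-1$ is $O(N^{-1/2})=o(r_N)$. Thus $Q_\lambda\in\cq_N$ for large $N$.

\paragraph{Two mixtures.}
Let $L_1(\lambda)$ and $L_2(\lambda)$ be the products of $\ell_\lambda$ over the pilot and over the later batches. Put $\bar L_1=\sum_\lambda\pi(\lambda)L_1(\lambda)$. We define two joint laws for $\lambda$ and the data.
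\begin{itemize}
\item Under $H_1$, draw $\lambda$ from $\pi$, draw subjects from $Q_\lambda$, and use $e_t^\lambda$ after the pilot.
\item Under $H_0$, draw subjects from $P$. After the pilot, select $\lambda$ with probability $\pi(\lambda)L_1(\lambda)/\bar L_1$, and then use $e_t^\lambda$.
\end{itemize}
The selection under $H_0$ can be made with an independent uniform seed, and each value of the seed gives a rule in $\rules_N$. Both laws are thus mixtures of the cases in Definition~\ref{def:attainable}. Convergence along every sequence is uniform convergence, so it passes to mixtures. Hence $\xi_N=\sqrt N(\hat\theta-\theta_0)$ converges to $\cn(0,V)$ under $H_0$ and to $\cn(\Delta,V)$ under $H_1$.

The likelihood ratio is
\[
\frac{\mathrm dH_1}{\mathrm dH_0}=\frac{\pi(\lambda)L_1(\lambda)L_2(\lambda)}{\pi(\lambda)L_1(\lambda)/\bar L_1}=\bar L_1L_2(\lambda).
\]
The left side of \eqref{eq:pilotmoment} is $\e_{H_0}\bar L_1^2$. Given the pilot and $\lambda$, the second moment of $L_2(\lambda)$ is $\prod_{t\ge2}(\e_{e_t^\lambda}\ell_\lambda^2)^{N_t}$. The likelihood ratio therefore has second moment at most $e^{I+o(1)}$ under $H_0$.

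By Cauchy--Schwarz, $(\e_{H_1}\varphi(\xi_N))^2\le e^{I+o(1)}\e_{H_0}\varphi(\xi_N)^2$ for $\varphi(y)=\min(e^y,b)$. Letting $N\to\infty$ and then $b\to\infty$ gives $e^{2\Delta+V}\le e^{I+2V}$. This is \eqref{eq:key}, and parts (a) and (b) follow.

\paragraph{Part (c).}
The law $H_1$ already mixes non-adaptive rules. Let $H_0'$ draw subjects from $P$ and use $e_t^\lambda$, with $\lambda\sim\pi$ independent of the pilot. It too mixes non-adaptive rules.

Fix $N$ and let $M\to\infty$. Since $L_1$ is bounded above and below, removing the conditioning on good labelings changes $H_0$ and $H_0'$ by $o(1)$ in total variation. Without that conditioning, tilting by $L_1$ affects only the labels of cells that contain pilot covariates. The probability that a later covariate falls in such a cell is at most $N^2/M$. By enlarging $M_N$, we can therefore make the laws of $\{(W_i,p_i)\}$ under $H_0$ and $H_0'$ differ by at most $1/N$ in total variation. An estimator as in (c) then has limit $\cn(0,V)$ under $H_0$, and the preceding argument applies. \qed

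\subsection{Proof of Theorem~\ref{thm:known}: failure under a known rule}\label{pf:known}

We raise the treated mean on either $R$ or $R+1$ sets drawn from a large fixed family. The rule withholds treatment on each set whose pilot statistic falls in a narrow window. Those sets include a few raised ones among many others, and the later batches cannot tell them apart.

\paragraph{The rule.}
Choose $w\to\infty$ so slowly that $\rho=\delta_N^2e^{-4w}$ satisfies
\[
\gamma_N/\rho\to0,\qquad N\rho^{5/2}\to\infty,\qquad Nr_N^2\rho^{3/2}\to\infty .
\]
Define
\begin{gather*}
a=\frac1{\rho\sqrt N},\qquad R=\lceil\rho^{-1/2}\rceil,\qquad
\alpha=\frac12\sum_{y=\pm1}(1+ay)\log(1+ay),\\
\mu=\frac{N_1\rho\alpha}2,\qquad\sigma^2=\frac{N_1\rho a^2}2,\qquad
\xi=\frac{2w}{\sigma\sqrt{2\pi}},\qquad M=R+\lceil e^{\mu+2w}/\xi\rceil .
\end{gather*}
Then $a=o(N^{-1/10})$, $a^2R\to0$ and $0\le\alpha=O(a^2)$. Also $\sigma\asymp R$, $w=o(\sigma)$ and $R\xi\asymp w$.

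Take Borel sets $A_1,\dots,A_M\subset[0,1]$ that are independent under Lebesgue measure and have measure $\rho$. Let $B_{ij}=\indic(X_i\in A_j)$, and let $\ct$ be the set of treated pilot subjects. Put
\[
G_j=\sum_{i\in\ct}B_{ij}\log(1+aY_i),\qquad\cc=\{j:|G_j-\mu|\le w\}.
\]
If $|\cc|\le e^{4w}$, then all later batches use treatment probability $\gamma_N$ on $\bigcup_{j\in\cc}A_j$ and $1/2$ elsewhere. Otherwise they use $1/2$ everywhere. Since $\rho e^{4w}=\delta_N^2$, this rule belongs to $\rules_N$.

\paragraph{The distributions.}
Let $\ell=\lceil\log N\rceil$. For $J\subset\{1,\dots,M\}$ with $\bigl||J|-R\bigr|\le1$, put
\[
n_J=\sum_{j\in J}\indic_{A_j},\qquad g_J=a\{\min(n_J,\ell)-R\rho\}.
\]
We have $P(n_J(X)\ge\ell)\le(|J|\rho)^\ell$, which is smaller than any power of $N$ because $|J|\rho\to0$. It follows that $\sup|g_J|\to0$ and
\begin{equation}\label{eq:gmoments}
\e g_J=\frac{|J|-R}{\sqrt N}+o(1/N),\qquad\e|g_J|=O(aR\rho),\qquad\e g_J^2=O(a^2R\rho)=o(r_N^2).
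\end{equation}
Under $Q_J$, let $X$ be uniform and let the potential outcomes be conditionally independent signs with
\[
\e[Y(1)\mid X]=g_J(X),\qquad\e[Y(0)\mid X]=-\kappa_1(|J|-R)/\sqrt N .
\]
For large $N$ we have $Q_J\in\cq_N$, and $\sqrt N\theta(Q_J)=(1+\kappa_1)(|J|-R)+o(1)$. Let $H_0$ and $H_1$ draw $J$ uniformly from the sets of size $R$ and $R+1$, respectively, and then run the rule under $Q_J$.

For $|J|=R$ and $j\notin J$, the likelihood ratio of the experiment under $Q_{J\cup\{j\}}$ to that under $Q_J$ is $L^cL_jL_j'$. Here $L^c=\prod_{i:Z_i=0}(1-\kappa_1Y_i/\sqrt N)$, while $L_j$ comes from $\ct$ and $L_j'$ comes from the later treated subjects. Define
\[
\cl=\frac{R+1}{|J\cap\cc|+1}\cdot\frac{L^c}{M-R}\sum_{j\in\cc\setminus J}L_jL_j' .
\]
Let $F$ be an event determined by the data and auxiliary randomization. Change measure in each summand and group the terms by $J\cup\{j\}$. Since $\binom MR^{-1}\frac{R+1}{M-R}=\binom M{R+1}^{-1}$, we obtain
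\[
\e_{H_0}[\cl\indic_F]=H_1(F,\ J\cap\cc\ne\emptyset)\le H_1(F).
\]
Consequently,
\begin{equation}\label{eq:testing}
H_0(F^c)+H_1(F)\ge\e_{H_0}\min(1,\cl).
\end{equation}

We now find the limit of $\cl$. By symmetry we may fix $J$ with $|J|=R$ and work under $Q_J$. In Steps 1--4 we also condition on the pilot treatments, which are independent of the $S_i$. We assume that $n=|\ct|$ satisfies $|n-N_1/2|\le N^{3/4}$. This has probability tending to one, and all bounds are uniform over such treatments.

\paragraph{Step 1: the probability of the window.}
Fix the outcomes. Let $b_i$, $i\in\ct$, be independent Bernoulli variables with means $\rho_i=\rho(1+O(a))$, and put $G=\sum_ib_i\log(1+aY_i)$. The summands are $O(a)$, and the variance is $\sigma^2(1+o(1))$. By the Berry--Esseen theorem, the distribution function of $G$ is within $O(a/\sigma)=o(\xi)$ of the corresponding normal one. Since $w=o(\sigma)$, we have uniformly
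\begin{equation}\label{eq:window}
\Pr_b(|G-\mu|\le w)=\xi\Bigl[\exp\Bigl\{-\frac{(\e_bG-\mu)^2}{2\sigma^2}\Bigr\}+o(1)\Bigr]\le\xi(1+o(1)).
\end{equation}

We need the asymptotic value for one choice of the $\rho_i$. Let $J'\subseteq J$ have size $R-1$ or $R$, and put
\begin{equation}\label{eq:tilt}
\begin{gathered}
g_i=g_{J'}(X_i),\qquad a_i=a\indic(n_{J'}(X_i)<\ell),\qquad y_i=\frac{Y_i}{1+g_iY_i},\\
\rho_i=\frac{\rho(1+a_iy_i)}{1+\rho a_iy_i}.
\end{gathered}
\end{equation}
Note that $g_{J'\cup\{j\}}(X_i)=g_i+a_iB_{ij}$ for $j\notin J'$. We have $\rho_i=\rho\{1+aY_i+O(a\chi_i)\}$, where $\chi_i=|g_i|+\rho+\indic(a_i=0)$. By \eqref{eq:gmoments}, $\e\chi_i=o(1/\sigma)$.

For $y=\pm1$ we can write $(1+ay)\log(1+ay)=\alpha+\alpha'y$ with $\alpha'=O(a)$. Also $\sum_{\ct}Y_i=O_p(\sqrt N)$ by \eqref{eq:gmoments}, and $n\rho\alpha-\mu=O(\rho^{-1}N^{-1/4})=o(\sigma)$. Hence
\[
\e_bG=n\rho\alpha+\rho\alpha'\sum_{\ct}Y_i+O\Bigl(\rho a^2\sum_{\ct}\chi_i\Bigr)=\mu+o_p(\sigma).
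\]
For the means \eqref{eq:tilt}, the probability in \eqref{eq:window} is therefore $\xi(1+o_p(1))$.

\paragraph{Step 2: the raised sets in the window.}
Fix $j\in J$. Condition on the pilot outcomes and on the pilot values of $B_{ij'}$ for $j'\in J\setminus\{j\}$. By Bayes' rule, the $B_{ij}$, $i\in\ct$, are independent with the means \eqref{eq:tilt} for $J'=J\setminus\{j\}$. The conditional probability that $j\in\cc$ is thus $\xi(1+o_p(1))$, and it never exceeds $\xi(1+o(1))$.

It follows that $\Pr(j\in\cc)=\xi(1+o(1))$ and that $\Pr(j,j'\in\cc)\le\xi^2(1+o(1))$ for distinct $j,j'\in J$. Since $R\xi\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:count}
|J\cap\cc|=R\xi(1+o_p(1)).
\end{equation}

\paragraph{Step 3: the other sets in the window.}
From now on, use \eqref{eq:tilt} with $J'=J$. Let $\ch$ be generated by the pilot outcomes and the pilot values of $B_{ij}$ for $j\in J$. Given $\ch$, the $B_{ij}$ with $i\in\ct$ and $j\notin J$ are i.i.d.\ Bernoulli$(\rho)$. For such $j$ we have $L_j=\prod_{\ct}(1+a_iy_i)^{B_{ij}}$. Tilting by this product gives the means \eqref{eq:tilt}. By Step 1,
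\[
\e[L_j\indic(j\in\cc)\mid\ch]=\xi\bar L\,(1+o_p(1)),\qquad\bar L=\prod_{\ct}(1+\rho a_iy_i).
\]
Since $\e[y_i\mid X_i]=0$, we have $\e\bar L=1$.

For the second moment, put $c_i=(1+a_iy_i)^2/(1+aY_i)=1+O(a)$. When $j\in\cc$,
\[
L_j^2=e^{G_j}\prod_{\ct}c_i^{B_{ij}}\le e^{\mu+w}\prod_{\ct}c_i^{B_{ij}}.
\]
Tilting by the last product and using the upper bound in \eqref{eq:window}, we get
\[
\e[L_j^2\indic(j\in\cc)\mid\ch]\le2\xi e^{\mu+w}\prod_{\ct}\{1+\rho(c_i-1)\}.
\]
Put $\Pi_y=(1+g_iy)(1+ay)$, so that $1+(g_i+a)y=\Pi_y-ag_i$ for $y=\pm1$. When $a_i=a$,
\[
\e[c_i\mid X_i]=\frac12\sum_{y=\pm1}\frac{(\Pi_y-ag_i)^2}{\Pi_y}=1-ag_i+O(a^2g_i^2).
\]
By \eqref{eq:gmoments}, $n\rho(\e c_i-1)=O(N\rho^2a^4R)+o(1)=O(a^2R)+o(1)\to0$. The factors $1+\rho(c_i-1)$ are independent, so their product has bounded mean and is $O_p(1)$.

Given $\ch$, the variables $L_j\indic(j\in\cc)$, $j\notin J$, are i.i.d. Their average has conditional variance $O_p(\xi e^{\mu+w}/(M-R))=O_p(\xi^2e^{-w})$. Therefore
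\begin{equation}\label{eq:average}
\frac1{M-R}\sum_{j\in\cc\setminus J}L_j=\xi\{\bar L+o_p(1)\}.
\end{equation}

\paragraph{Step 4: the later treated outcomes.}
When $j\in\cc$ we have $1\le e^{w-\mu}e^{G_j}$. Tilting by $e^{G_j}=\prod_{\ct}(1+aY_i)^{B_{ij}}$ and using \eqref{eq:window} gives, for $j\notin J$,
\[
\Pr(j\in\cc\mid\ch)\le2\xi e^{w-\mu}\prod_{\ct}(1+Y_i/\sqrt N).
\]
The product has bounded mean by \eqref{eq:gmoments}. Thus $|\cc\setminus J|=O_p(e^{3w})$. With \eqref{eq:count}, this shows that $|\cc|\le e^{4w}$ with probability tending to one.

On that event, fix $j\in\cc\setminus J$ and condition on the pilot. A later subject is treated and lies in $A_j$ with probability $\gamma_N\rho$. Hence $L_j'$ is a product of independent factors with mean one and variance at most $C\gamma_N\rho a^2$. Its conditional variance is at most $\exp(C\gamma_N/\rho)-1=o(1)$, uniformly in $j$. The conditional Markov inequality now gives
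\[
\sum_{j\in\cc\setminus J}L_jL_j'=(1+o_p(1))\sum_{j\in\cc\setminus J}L_j .
\]
Combining this with \eqref{eq:count}, \eqref{eq:average} and $\e L^c=1$, we obtain $\cl=\bar LL^c+o_p(1)$.

\paragraph{Step 5: conclusion.}
Write $\bar LL^c=\prod_i(1+\zeta_i/\sqrt N)$. Here $\zeta_i=(a_i/a)y_i$ for $i\in\ct$, $\zeta_i=-\kappa_1Y_i$ for controls, and $\zeta_i=0$ for later treated subjects. These are bounded martingale differences. The fraction of subjects in $\ct$ tends to $\kappa_1/2$, and the fraction of controls tends to $1/2$. Hence $N^{-1}\sum_i\zeta_i^2\to I:=\kappa_1(1+\kappa_1)/2$ in probability.

The martingale central limit theorem gives $\log(\bar LL^c)\tod\cn(-I/2,I)$. The right side of \eqref{eq:testing} therefore tends to $2\Phi(-\sqrt I/2)$, where $\Phi$ is the standard normal distribution function.

Put $\Delta=1+\kappa_1$. For an estimator as in the theorem, $\sqrt N\hat\theta$ converges to $\cn(0,V)$ under $H_0$ and to $\cn(\Delta,V)$ under $H_1$. Taking $F=\{\sqrt N\hat\theta\le\Delta/2\}$ in \eqref{eq:testing} rules out $V=0$ and gives
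\[
\Phi\bigl(-\Delta/(2\sqrt V)\bigr)\ge\Phi(-\sqrt I/2).
\]
Thus $V\ge\Delta^2/I=2+2/\kappa_1$. \qed

\end{document}
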